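# Optimal Scores and Fundamental Limits for Distribution-Free Changepoint Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ART framework of Cui et al. (2025) learns a score from the unordered sample and ranks the scores within intervals. Its error control holds for every score, and the choice of score has remained open. We determine what the best choice can achieve. First, local ranks that are pivotal to changes are necessarily ART ranks. Second, for any family of changes satisfying an envelope condition, the shortest window in which ART can certify a change has length between $1/\rho$ and $1/\rho^2$, up to logarithmic factors. Here $\rho$ is the largest separation that one bounded kernel attains over the family. The lower bound holds for every learned score and every aggregation. The upper bound is achieved by a single random-feature score, and both exponents are sharp. Hence ART has polylogarithmic resolution exactly when some kernel has inverse-polylogarithmic margin. In the plane, every Kolmogorov–Smirnov change of fixed size can be certified in a polylogarithmic window, whereas some changes between linearly separable distributions require length $n^{1/4-o(1)}$.

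## 1 Introduction

A changepoint analysis is most useful when it reports short intervals, each certified to contain a change (Fryzlewicz, 2024). For images, networks or high-dimensional regressions, the certificate should not depend on a model for the data.

Cui et al. (2025) obtain such certificates by Aggregation based on Ranks of Transformed sequences (ART). An arbitrary learner sees the sample without its time order and gives each observation a real score. The scores are ranked within each interval of a multi-scale family. On homogeneous intervals these ranks have a known joint law, wherever the changes lie. This property, *pivotalness to changes*, yields finite-sample error control with a threshold that does not depend on the data.

Validity places no constraint on the learner, so the value of the method rests on its power. Cui et al. analyze one class of deviance scores, and leave open how to construct optimal scores and how to combine several of them. Behind these problems is a more basic question: which changes can pivotal ranks localize at all, if the score and the aggregation may be arbitrarily sophisticated?

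### 1.1 Our contributions

Let $\mathcal C$ be a family of pairs $(P,Q)$ of pre- and post-change laws. Let $m^*$ be the smallest half-width of a window in which some ART procedure certifies each change in $\mathcal C$. Let $\rho$ be the largest maximum mean discrepancy (MMD) that one bounded kernel guarantees on all of $\mathcal C$. Suppose that all these laws are bounded by $\Lambda$ times one probability measure. Our main result is

$$
\frac{c}{(\rho+\sqrt{\Lambda/n})\log^{3/2}n}\;\le\; m^*\;\le\;\frac{C\log^2 n}{\rho^2}.
$$

It is part of the following description of the framework.

- **ART is forced.** Any way of ranking observations within intervals that is pivotal to changes is ART, up to a fixed relabeling (Theorem 1).
- **One score reproduces any kernel scan.** We merge $O(\log n)$ random features into one real score. Its local ranks flag every interval with a large MMD (Theorem 2).
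- **No learner does much better.** The lower bound covers all symmetric transformations, with no stability, complexity or computational assumption. Scanning $L$ scores weakens it by only $\sqrt L$ (Theorem 3).
- **The boundary separates familiar models.** Kolmogorov–Smirnov changes in fixed dimension have polylogarithmic resolution. Sparse changes in high dimension do not, and neither do changes across a hyperplane, for which we find the exact exponent in terms of the separation (Section 4).

### 1.2 Related literature

For a known pair $(P,Q)$, optimal conformal scores are built from the likelihood ratio (Hore and Ramdas, 2026; Bhattacharyya and Ramdas, 2026). Our problem is composite, since one score must serve a whole family. Efficiency results for multivariate ranks (Deb et al., 2021) and analyses of their failure in high dimension (Ghosh et al., 2026) concern particular constructions and a single two-sample test. Kernel changepoint methods (Arlot et al., 2019) build on the MMD (Gretton et al., 2012). We know of no earlier result showing that a kernel is *necessary* for rank-based localization.

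The closest analogues are in learning theory. Margin complexity is dual to discrepancy (Linial and Shraibman, 2009), and it governs non-interactive locally private learning (Daniely and Feldman, 2019; see also Edmonds et al., 2020). We use the same duality. In the privacy models, however, each observation passes through a noisy channel chosen in advance. An ART score has unlimited precision and may depend on the entire sample. Handling these two features is the main work in Theorem 3. Other borrowed ideas are credited where they appear.

### 1.3 Structure and notations

Section 2 sets out the framework and characterizes pivotal ranks. Section 3 gives the two bounds, Section 4 applies them, and Section 5 concludes. The proofs are in the supplementary material.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Pi_m$ for the permutations of $[m]$, and $Pf=\int f\,dP$. Throughout, $n\ge4$ and $\alpha\in(0,1/5]$ is fixed. Positive constants $c,C$ depend only on $\alpha$ and on their subscripts.

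## 2 Framework and key principles

### 2.1 Data and changepoint model

The observations $\mathcal D=(Z_1,\dots,Z_n)$ are independent and take values in a standard Borel space $\mathcal Z$. There is a *change of type $(P,Q)$ at $\tau$ with spacing $m$* if $Z_i\sim P$ on $(\tau-m,\tau]$ and $Z_i\sim Q\ne P$ on $(\tau,\tau+m]$. The other laws are arbitrary.

A family $\mathcal C$ of such pairs has *envelope* $\Lambda$ if there is a probability measure $\mu$ with $P,Q\le\Lambda\mu$ for all $(P,Q)\in\mathcal C$. For example, $\Lambda=N$ works for laws on $N$ points, and $\Lambda=2|\mathcal C|$ works for a finite family.

### 2.2 Transformation, ranking and aggregation

A *symmetric transformation* produces scores $S_i=\mathbb S(Z_i;\mathcal D)$, where $\mathbb S$ ignores the order of $\mathcal D$. We allow randomization: independent uniform variables may be attached to the observations, and $\mathbb S$ may use an independent global seed $\xi$. Ties are broken at random. The *local rank* $R_{i,\mathcal I}$ is the rank of $S_i$ among $\{S_j:j\in\mathcal I\}$.

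**Definition 1.** An *ART procedure with $L$ scores* consists of $L$ symmetric transformations and a flagging rule for each score and each interval $\mathcal I$. A rule may be any function of $\xi$ and of that score's local ranks in $\mathcal I$. When its ranks are uniform on $\Pi_n$ and independent of $\xi$, score $l$ flags some interval with probability at most $\alpha_l$, where $\sum_l\alpha_l\le\alpha$.

By Theorem 2 of Cui et al. (2025), with probability at least $1-\alpha$ every flagged interval contains a change. Their localization algorithm and their post-detection test both report flagged intervals of a procedure with $L=1$.

**Definition 2.** The *resolution* $m^*(\mathcal C,L)$ is the least $m$ for which some ART procedure with $L$ scores has the following property. Whenever a change with type in $\mathcal C$ occurs at $\tau$ with spacing $m$, a subinterval of $(\tau-m,\tau+m]$ containing $\tau$ and $\tau+1$ is flagged with probability at least $1/2$. We write $m^*(\mathcal C)=m^*(\mathcal C,1)$.

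The property is vacuous for $m>n/2$, so $m^*\le n$.

### 2.3 Pivotalness determines the ranks

One might hope to improve on ART by refitting the score in each interval, or by computing optimal transport ranks there. To cover all such proposals, call $r(z_1,\dots,z_m;\mathcal D)\in\Pi_m$ a *local ranking* if it is a measurable function of a list of distinct points of $\mathcal D$ such that:

- permuting the list permutes the entries of $r$ in the same way;
- $r$ ignores the order of $\mathcal D$.

Fix an atomless law $\mu$ and a minimum length $m_0\ge3$. Consider models with $Z_1,\dots,Z_j\sim P$ and $Z_{j+1},\dots,Z_n\sim P'$, where $P,P'\ll\mu$. Call $r$ *pivotal* if, for each $j$, the joint law of $\{r(Z_{\mathcal I};\mathcal D):\mathcal I\subset(0,j],\ |\mathcal I|\ge m_0\}$ does not depend on $(P,P')$.

**Theorem 1.** *There is $n_0(m_0)$ such that the following holds for $n\ge n_0(m_0)$. A local ranking is pivotal if and only if there are a symmetric transformation and fixed permutations $\pi_m\in\Pi_m$ such that, $\mu^n$-almost surely,*

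$$
r(Z_{\mathcal I};\mathcal D)=\big(\pi_{|\mathcal I|}(R_{i,\mathcal I})\big)_{i\in\mathcal I}\quad\text{for all intervals with }|\mathcal I|\ge m_0.
$$

The limits proved below therefore apply to every pivotal local ranking.

## 3 Multiple changepoint analysis

A *feature map* is a measurable map $\phi$ from $\mathcal Z$ to the unit ball of $\ell^2$. It defines the bounded kernel $\langle\phi(z),\phi(z')\rangle$, whose MMD is $\|P\phi-Q\phi\|$.

**Definition 3.** The *kernel margin* of $\mathcal C$ is $\rho(\mathcal C)=\sup_\phi\inf_{(P,Q)\in\mathcal C}\|P\phi-Q\phi\|$.

### 3.1 A random-feature score

Let $\phi$ be a feature map, possibly depending symmetrically on $\mathcal D$, and let $J=\lceil32\log n\rceil$. Draw independent centered Gaussian processes $G_1,\dots,G_J$ with covariance $\langle\phi(z),\phi(z')\rangle$. These are random features in the sense of Rahimi and Recht (2007). Let each observation choose an independent uniform index $A_i\in[J]$, and set

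$$
S_i=4A_i+\arctan G_{A_i}(Z_i).
$$

The $J$ features thus occupy disjoint parts of one score axis.

For $\mathcal I=(t-m,t+m]$, put $c_i=1$ on the left half and $c_i=-1$ on the right half, and define

$$
T_{\mathcal I}=m^{-1/2}\max_B\Big|\sum_{i\in\mathcal I}c_i\mathbb 1\{R_{i,\mathcal I}\in B\}\Big|,\tag{1}
$$

where $B$ ranges over unions of at most $J$ intervals of ranks. Flag $\mathcal I$ if $T_{\mathcal I}>t_\alpha$, where $t_\alpha$ is the $(1-\alpha)$-quantile of $\max_{\mathcal I}T_{\mathcal I}$ under uniform ranks.

**Theorem 2.** *(i) For every data sequence, with probability at least $1-1/n$ over the randomization, this procedure flags every $\mathcal I=(t-m,t+m]$ for which*

$$
m\,\Big\|\frac1m\sum_{i\in\mathcal I}c_i\phi(Z_i)\Big\|^2\ge C\log^2n .
$$

*(ii) Suppose $\phi$ does not depend on the data. With probability at least $1-2/n$, the interval $(\tau-m,\tau+m]$ is flagged simultaneously for all changes of any type $(P,Q)$ at any $\tau$ with spacing $m\ge C\log^2n/\|P\phi-Q\phi\|^2$.*

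The number of changes is unrestricted, and their sizes need not be known.

### 3.2 A lower bound for all scores and aggregations

**Theorem 3.** *Let $\mathcal C$ have envelope $\Lambda$ and kernel margin $\rho$, and let $\delta\in(0,1)$. Suppose that*

$$
L\,m^2\,(\rho^2+\Lambda/n)\log^3n\le c_\delta .
$$

*For every ART procedure with $L$ scores, there is a model with at most three changepoints such that:*

*(i) a change with type in $\mathcal C$ occurs at $\tau=\lfloor n/2\rfloor$, with spacing at least $n/(8\Lambda)\ge m$;*

*(ii) the probability that any subinterval of $(\tau-m,\tau+m]$ is flagged is at most $2\alpha+\delta$.*

The location $\tau$ is known here. The theorem therefore also limits post-detection inference with window size at most $m$, even after a perfect detector.

The proof has three parts. We first choose the surrounding segments so that the unordered sample has the same law for every change in $\mathcal C$. An entropy inequality then bounds the information in the local ranks by the quadratic variation of $P-Q$ along the score axis. Finally, we bound that variation by the kernel margin, simultaneously for all $n!$ orderings of the sample.

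### 3.3 The characterization

**Corollary 1.** *If $\mathcal C$ has envelope $\Lambda$ and kernel margin $\rho$, then*

$$
\frac{c}{\sqrt L\,(\rho+\sqrt{\Lambda/n})\log^{3/2}n}\le m^*(\mathcal C,L)\le m^*(\mathcal C)\le\frac{C\log^2n}{\rho^2}.
$$

*In particular, for families $\mathcal C_n$ with envelopes at most $n^{1-\eta}$ for a fixed $\eta>0$, the following are equivalent:*

*(a) some ART procedure with $(\log n)^{O(1)}$ scores has resolution $(\log n)^{O(1)}$;*

*(b) $1/\rho(\mathcal C_n)\le(\log n)^{O(1)}$;*

*(c) the procedure of Section 3.1, with some data-independent feature map, has resolution $(\log n)^{O(1)}$.*

This follows from Theorem 2(ii) and from Theorem 3 with $\delta=1/20$. In the worst case over $\mathcal C_n$, learning the score does not enlarge the set of families with polylogarithmic resolution.

**Remark 1.** Neither exponent of $\rho$ can be improved. Theorem 4 below attains the exponent one. For the exponent two, take the single pair $\mathrm{Ber}(1/2)$, $\mathrm{Ber}(1/2+\epsilon)$, whose margin is $2\epsilon$. Delaying the change by $m$ steps makes the window homogeneous and moves the law of the data by $O(\epsilon\sqrt m)$ in total variation. Hence $m^*\ge c\min(\rho^{-2},n)$.

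**Remark 2.** Some envelope condition is needed. Changes between laws on the line that are separated by a threshold have resolution $O(\log n)$. Their margin is zero, because thresholds on $N$ points have margin $O(1/\log N)$ (Forster et al., 2003). Corollary 2 handles such families by measuring the margin on finite sets.

## 4 Specific change models

### 4.1 Sparse changes in means and regression coefficients

Let $e_1,\dots,e_d$ be the standard basis. Let $\mathcal C_{\rm mean}$ consist of the pairs $(\mathcal N(e_j,I_d),\mathcal N(-e_j,I_d))$. Let $\mathcal C_{\rm reg}$ consist of the changes from coefficient $e_j/2$ to $-e_j/2$ in a linear model with standard Gaussian covariates and noise.

**Proposition 1.** *For both families, $m^*(\mathcal C,L)\ge c\{\min(d,\sqrt n)/L\}^{1/2}\log^{-3/2}n$.*

By comparison, the $d$ scores $\mathbb 1\{z_j>0\}$, or $\mathbb 1\{x_jy>0\}$ in regression, give resolution $O(\log(dn))$ by Hoeffding's inequality. Thus the factor $\sqrt L$ in Corollary 1 is sharp up to logarithms.

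### 4.2 Changes visible to a class of sets

For a class $\mathcal A$ of measurable sets, let $\mathcal C(\mathcal A,\Delta)$ contain all pairs with $|P(A)-Q(A)|\ge\Delta$ for some $A\in\mathcal A$. We assume that $\mathcal A$ separates some two points and that its trace on a sample depends measurably on the sample. Let $\rho_N(\Delta)$ be the infimum, over sets $X$ of at most $N$ points, of the margin of the pairs in $\mathcal C(\mathcal A,\Delta)$ supported on $X$.

**Corollary 2.** *For every $N\ge2$,*

$$
\frac{c}{(\rho_N(\Delta)+\sqrt{N/n})\log^{3/2}n}\le m^*(\mathcal C(\mathcal A,\Delta))\le\frac{C\log^2n}{\rho_n(\Delta/2)^2}.
$$

*Hence the resolution is polylogarithmic in $n$ for every fixed $\Delta$ if and only if $1/\rho_n(\Delta)$ is polylogarithmic for every fixed $\Delta$. For axis-parallel boxes in $\mathbb R^d$, the resolution is at most $C_d\Delta^{-2}\log^{2d+2}n$.*

### 4.3 Changes across a hyperplane

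Let $\mathcal C_{\rm lin}(w,\Delta)$ contain the pairs on $[0,1)^d$ for which some unit vector $u$ and some $t$ satisfy

$$
P(u^\top z\ge t+w)-Q(u^\top z\ge t)\ge\Delta .
$$

For $\Delta=1$, the two laws are perfectly separated by a strip of width $w$.

**Theorem 4.** *Let $d\ge2$, $0<\Delta\le1/\lfloor d/2\rfloor$ and $n^{-1/d}\le w\le1/2$. Then*

$$
c_d\,w^{-(d-1)/2}\log^{-3/2}n\le m^*(\mathcal C_{\rm lin}(w,\Delta))\le C_{d,\Delta}\,w^{-(d-1)/2}\log^3n .
$$

In the plane, take $\Delta=1$ and $w=n^{-1/2}$. Some changes between linearly separable laws then need windows of length $n^{1/4-o(1)}$, whatever the score. A Bonferroni scan over the $O(n^2)$ halfplane splits of the sample certifies the same changes in windows of length $O(\log n)$. Boxes and halfplanes both have small VC dimension, so VC dimension does not determine the power of pivotal ranks.

## 5 Conclusion

Pivotalness forces local ranks to come from one symmetric score, and the localization power of such a score is governed by a kernel margin. Up to a squaring of the window length and logarithmic factors, choosing an optimal score therefore amounts to choosing a kernel.

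The characterization is polynomial rather than exact, and no function of the margin alone can close the gap. It concerns certified intervals, and does not bound the accuracy of point estimates computed from longer windows. It also does not cover joint functions of several rank vectors, whose null law generally depends on the data distribution.

## References

- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.
- Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.
- Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *JMLR* 20.
- Bell, C. B., Blackwell, D. and Breiman, L. (1960). On the completeness of order statistics. *Ann. Math. Statist.* 31.
- Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
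- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Chazelle, B., Matoušek, J. and Sharir, M. (1995). An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* 13.
- Cui, X., Geng, H., Wang, G., Wang, Z. and Zou, C. (2025). ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. arXiv:2501.04475.
- da Fonseca, G. D. and Mount, D. M. (2010). Approximate range searching: the absolute model. *Comput. Geom.* 43.
- Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *NeurIPS*.
- Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
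- Diestel, J. and Uhl, J. J. (1977). *Vector Measures*. AMS.
- Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Fan, K. (1953). Minimax theorems. *PNAS* 39.
- Forster, J., Schmitt, N., Simon, H. U. and Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Mach. Learn.* 51.
- Frasnay, C. (1965). Quelques problèmes combinatoires concernant les ordres totaux et les relations monomorphes. *Ann. Inst. Fourier* 15.
- Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. *JASA* 119.
- Ghosh, A., Sherkar, V., Banerjee, B. and Ghosh, A. K. (2026). High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
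- Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Linial, N. and Shraibman, A. (2009). Learning complexity vs communication complexity. *Combin. Probab. Comput.* 18.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

# Supplementary material: Proofs

## S.1 Proof of Theorem 1

Sufficiency is Theorem 2 of Cui et al. (2025). For necessity we use a Ramsey argument of the kind used for monomorphic relations (Frasnay, 1965).

The unordered sample is complete for the family of all laws dominated by $\mu$ (Bell et al., 1960). Apply this to the two segments $(0,j]$ and $(j,n]$. Since $\mu^n$ is permutation invariant, we obtain fixed laws $\mathcal L_j$ with the following property for almost every $\mathcal D$:

> If any $j$-point subset of $\mathcal D$ is listed in uniformly random order, the rank vectors of its subintervals of length at least $m_0$ have joint law $\mathcal L_j$.

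**Length $m_0$.** Take one such $\mathcal D$. Color each $m_0$-subset by its rank vector when it is listed in time order. For $n\ge n_0(m_0)$, Ramsey's theorem gives an $(m_0+1)$-subset all of whose $m_0$-subsets have one color $\pi$. Within this subset, $\pi^{-1}\circ r$ ranks the points by their original time index. So $\mathcal L_{m_0+1}$ is supported on outcomes in which $\pi^{-1}\circ r$ orders the common points of the windows $(0,m_0]$ and $(1,m_0+1]$ in the same way.

Fix this $\pi$, and take any $\mathcal D$ with the displayed property. Every listing has positive probability. Therefore any two $m_0$-subsets that differ in one point are ordered consistently by $\pi^{-1}\circ r$. Any two $m_0$-subsets containing $z$ and $z'$ are joined by single exchanges that keep $z$ and $z'$. Thus the comparison of $z$ with $z'$ does not depend on the subset.

This comparison $\prec$ is transitive, because any three points lie in a common $m_0$-subset. Define $\mathbb S(z;\mathcal D)$ as the number of points preceding $z$. This transformation is symmetric.

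**Length $m\ge m_0$.** On an $m$-subset $A$, the ranking $r$ equals the $\prec$-ranks composed with some $\pi_A\in\Pi_m$. Under a random listing of $A$, the first two entries of the rank vector of $(0,m]$ take every pair of distinct values $(a,b)$. The rank vector of $(0,m_0]$ reveals, through $\pi$, which of these two points precedes the other. So $\mathcal L_m$ determines whether $\pi_A^{-1}(a)<\pi_A^{-1}(b)$. Hence $\pi_A$ depends on neither $A$ nor $\mathcal D$. ∎

## S.2 Proof of Theorem 2

**The threshold.** Under uniform ranks, $T_{\mathcal I}$ has the law of $\sqrt m\sup_B|P_m(B)-Q_m(B)|$. Here $P_m,Q_m$ are the empirical measures of two independent uniform samples, and $B$ ranges over unions of $J$ intervals, a class of VC dimension $2J$. The mean is at most $C\sqrt J$ (Devroye and Lugosi, 2001, Chapters 3–4). By the bounded differences inequality, the mean is exceeded by $x$ with probability at most $e^{-x^2}$. A union bound gives $t_\alpha\le C\sqrt{\log n}$.

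**Part (i).** We may assume that $n$ is large, since otherwise the claim is vacuous for large $C$. Fix the data, and put $K=3\sqrt{\log n}$. Except with probability $2Jn^{-7/2}$, we have $|G_j(Z_i)|\le K$ for all $i,j$.

Fix $\mathcal I$, and let $D=\|m^{-1}\sum_{i\in\mathcal I}c_i\phi(Z_i)\|$. The variables $\delta_j=m^{-1}\sum_{i\in\mathcal I}c_iG_j(Z_i)$ are iid $\mathcal N(0,D^2)$. By Gaussian concentration, $J^{-1}\sum_j|\delta_j|\ge D/4$ except with probability $e^{-J/8}\le n^{-4}$.

Each $\delta_j$ is the integral over $[-K,K]$ of a difference of two empirical survival functions. So there is a half-line $H_j$ with

$$
m^{-1}\sum_{i\in\mathcal I}c_i\mathbb 1\{G_j(Z_i)\in H_j\}\ge|\delta_j|/(2K).
$$

The observations with $G_{A_i}(Z_i)\in H_{A_i}$ occupy at most $J$ intervals of local ranks. Therefore

$$
\sqrt m\,T_{\mathcal I}\ge W:=\sum_{i\in\mathcal I}c_i\mathbb 1\{G_{A_i}(Z_i)\in H_{A_i}\}.
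$$

Given the $G_j$, the sum $W$ has $2m$ independent terms of range one, and its mean is at least $mD/(8K)$. By Hoeffding's inequality, except with probability $n^{-4}$,

$$
T_{\mathcal I}\ge\frac{\sqrt m\,D}{24\sqrt{\log n}}-2\sqrt{\log n}.
$$

This exceeds $t_\alpha$ when $mD^2\ge C\log^2n$. A union bound over at most $n^2$ intervals finishes the proof.

**Part (ii).** The distance between $m^{-1}\sum c_i\phi(Z_i)$ and $P\phi-Q\phi$ has mean at most $\sqrt{2/m}$. It exceeds its mean by $x$ with probability at most $e^{-mx^2/4}$. So with probability at least $1-1/n$, it is at most $C\sqrt{(\log n)/m}$ for all relevant $(\tau,m)$. Apply part (i). ∎

## S.3 Proof of Theorem 3

Index $\mathcal C$ by $\theta$. Let $p_\theta,q_\theta\le\Lambda$ be the densities with respect to $\mu$, and put $g_\theta=p_\theta-q_\theta$.

### S.3.1 Three lemmas

**Lemma S.1.** *There is a finitely supported prior $\lambda$ on $\mathcal C$ such that $\mathbb E_\lambda(\int fg_\theta\,d\mu)^2\le\rho^2+1/n$ whenever $|f|\le1$.*

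*Proof.* Let $\mathcal B$ be the set of positive semidefinite symmetric bilinear forms $b$ on $L^1(\mu)$ with $b(g,g)\le\|g\|_1^2$. It is convex, and it is compact under pointwise convergence.

Each $b\in\mathcal B$ has the form $b(g,g)=\|Tg\|^2$ for a contraction $T$ into a Hilbert space. Every such contraction is given by $Tg=\int g\phi\,d\mu$ for a feature map $\phi$. This is the Radon–Nikodym property of Hilbert spaces (Diestel and Uhl, 1977, Chapter III). Conversely, every feature map defines an element of $\mathcal B$.

The minimax theorem (Fan, 1953) now gives

$$
\rho^2=\max_{b\in\mathcal B}\inf_\lambda\mathbb E_\lambda b(g_\theta,g_\theta)=\inf_\lambda\max_{b\in\mathcal B}\mathbb E_\lambda b(g_\theta,g_\theta),
$$

where $\lambda$ ranges over finitely supported priors. Finally, $b(g,g)=(\int fg\,d\mu)^2$ defines an element of $\mathcal B$. ∎

**Lemma S.2.** *Let $X_1,\dots,X_n$ be iid from $\mu$. There is a function $\hat\rho$ of the sample, with $\mathbb E\hat\rho^2\le C(\rho^2+\Lambda/n)$, such that every partition $\mathcal P$ of $[n]$ satisfies*

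$$
\mathbb E_\lambda\sum_{D\in\mathcal P}\Big(\frac1n\sum_{i\in D}g_\theta(X_i)\Big)^2\le\hat\rho^2 .
$$

*Proof.* View $G(x)=(g_\theta(x))_\theta$ as an element of $L^2(\lambda)$, and put

$$
\hat\rho=\max_{f\in\{\pm1\}^n}\Big\|\frac1n\sum_if_iG(X_i)\Big\|=\sup_{\|u\|\le1}\frac1n\sum_i|\langle u,G(X_i)\rangle| .
$$

Giving each block of $\mathcal P$ an independent fair sign and averaging proves the inequality for partitions.

Lemma S.1 with $f=\operatorname{sign}\langle u,G\rangle$ gives $\mathbb E|\langle u,G(X_1)\rangle|\le(\rho^2+1/n)^{1/2}$ for $\|u\|\le1$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), with independent fair signs $\varepsilon_i$,

$$
\mathbb E\sup_{\|u\|\le1}\Big|\frac1n\sum_i|\langle u,G(X_i)\rangle|-\mathbb E|\langle u,G(X_1)\rangle|\Big|^2\le16\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_iG(X_i)\Big\|^2\le\frac{32\Lambda}n .
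$$

The last step uses $g_\theta^2\le\Lambda(p_\theta+q_\theta)$. ∎

**Lemma S.3.** *Let $h:[0,1]\to[-1,1]$ be measurable. Let $V=\sup\sum_I(\int_Ih)^2$, where the supremum is over finite families of disjoint intervals. Draw $M\ge3$ independent uniform points, and give a point at $u$ an independent sign with mean $h(u)$. Let $\sigma\in\{\pm1\}^M$ list the signs from left to right. Then the relative entropy of $\sigma$ with respect to fair signs satisfies*

$$
\mathrm{KL}\le M^2V\{2+\log(1/V)\}\le M^2\{(2+\log n)V+1/n\}.
$$

*Proof.* Put $F(t)=\int_0^th$, and note that $V\le1$. Let $U_1<\dots<U_M$ be the points, with $U_0=0$ and $U_{M+1}=1$.

The relative entropy with respect to a product measure is at most the sum of the conditional relative entropies of each coordinate given all the others (Boucheron et al., 2013, Theorem 4.10). A sign with mean $a$ has relative entropy at most $a^2$. Given all the other points and their signs, $U_k$ is uniform on $(U_{k-1},U_{k+1})$. Jensen's inequality therefore gives

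$$
\mathrm{KL}\le\sum_{k=1}^M\mathbb E\big(\mathbb E[\sigma_k\mid\sigma_{-k}]\big)^2\le\sum_{k=1}^M\mathbb E\Big(\frac{F(U_{k+1})-F(U_{k-1})}{U_{k+1}-U_{k-1}}\Big)^2 .
$$

Summed over $2\le k\le M-1$, the density of $(U_{k-1},U_{k+1})$ at $(u,u+t)$ is $M(M-1)(M-2)\,t(1-t)^{M-3}$. Grouping the values of $u$ by their residue modulo $t$ shows that

$$
\int_0^{1-t}\{F(u+t)-F(u)\}^2\,du\le tV .
$$

The interior terms thus total at most $M(M-1)(M-2)V\int_0^1(1-t)^{M-3}dt\le M^2V$.

The density of $U_2$ is at most $M^2t$, and $F(t)^2\le\min(t^2,V)$. So the term $k=1$ is at most

$$
M^2\int_0^1\min(t,V/t)\,dt=\tfrac12M^2V\{1+\log(1/V)\}.
$$

The term $k=M$ is symmetric. The second inequality of the lemma follows from $V\log\{1/(nV)\}\le1/n$. ∎

### S.3.2 Proof of the theorem

The hypothesis implies $m^2\Lambda/n\le c_\delta$. For small $c_\delta$, this gives $m\le n/(8\Lambda)$. Call a probability *negligible* if it is at most $\delta/10$ once $c_\delta$ is small enough.

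**Step 1: hiding the change.** Draw $\theta\sim\lambda$. Independently draw $X_1,\dots,X_n$ iid from $\mu$, together with their attached uniforms and the seed $\xi$. We drop the subscript $\theta$.

Draw indices $I_1,I_2,\dots$ independently and uniformly from $[n]$. Give draw $t$ a fresh mark, equal to $+$ with probability $p(X_{I_t})/(4\Lambda)$, to $-$ with probability $q(X_{I_t})/(4\Lambda)$, and to $0$ otherwise. Each point $X_i$ keeps the mark of its first draw.

Given $\theta$, the marked points, taken in order of first draw, are iid. Points marked $+$, $-$ and $0$ have laws $P$, $Q$ and

$$
P_0=\frac{\mu-(P+Q)/(4\Lambda)}{1-1/(2\Lambda)},
$$

respectively. Let $E_0$ be the event that the numbers of $+$ points and of $-$ points both lie in $[n/(8\Lambda),3n/(8\Lambda)]$. By Chebyshev's inequality, $\Pr(E_0^c)\le32\Lambda/n$, which is negligible.

On $E_0$, place the $+$ points at times $\tau,\tau-1,\dots$ and the $-$ points at times $\tau+1,\tau+2,\dots$, each in order of first draw. Fill the remaining times with the $0$ points, again in order of first draw. Given $\theta$ and the two counts, this is a changepoint model satisfying (i).

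By symmetry of the transformations, the $L$ score orderings of the indices $[n]$ depend only on the $X_i$, their uniforms and $\xi$. These variables are independent of $\theta$.

**Step 2: the window as an iid sample.** Let $\bar p,\bar q$ be the averages of $p(X_i)$ and $q(X_i)$, and let $E_1=\{\bar p,\bar q\in[2/3,4/3]\}$. Then $\Pr(E_1^c)\le18\Lambda/n$ is negligible. Condition on $\theta$, the $X_i$, their uniforms and $\xi$, and suppose that $E_1$ holds.

Call a draw *accepted* if its fresh mark is nonzero. The acceptance probability $a$ lies in $[1/(3\Lambda),2/(3\Lambda)]$. Consider the first $M=\lceil200/\delta\rceil m$ accepted draws. They are iid. Each equals index $i$ with probability proportional to $(p+q)(X_i)$, and its sign then has mean $g(X_i)/(p+q)(X_i)$.

Let $E_2$ be the event that none of these draws repeats an index drawn earlier. Put $T=\lceil30M\Lambda/\delta\rceil$. By Markov's inequality, the $M$-th acceptance comes after draw $T$ with probability at most $\delta/10$. Draw $t$ is both a repeat and accepted with probability at most $(t-1)a/n$. The sum over $t\le T$ is at most $C_\delta m^2\Lambda/n$, which is negligible.

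Let $E_3$ be the event that each sign occurs at least $m$ times among the $M$ draws. Each sign has probability at least $1/3$, so $\Pr(E_3^c)\le18/M$ is negligible.

On $E_0\cap E_2\cap E_3$, the window $(\tau-m,\tau+m]$ consists of the first $m$ accepted draws of each sign.

**Step 3: one score.** Fix score $l$. Lay out the indices on $[0,1]$ in score order, giving index $i$ a cell of length proportional to $(p+q)(X_i)$. Let $h=g(X_i)/(p+q)(X_i)$ on that cell, and give each accepted draw a uniform position in its cell. This is the setting of Lemma S.3. Write $V_l$ and $\mathrm{KL}_l$ for the quantities there. On $E_2$, ordering the draws by position is the same as ordering them by score.

Feed the rules of score $l$ the position ranks of the first $m$ draws of each sign, arranged in the window as in Step 1. Let $F_l$ be the event that $E_3$ holds and some subinterval of the window is then flagged.

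Given the sorted sample, the time order of the $M$ draws is uniform. So $\Pr(F_l\mid\sigma)=\psi(\sigma)$ for a function $\psi$ with values in $[0,1]$ that does not depend on $h$.

When $h\equiv0$, the signs are fair, and on $E_3$ the ranks fed to the rules are uniform. The mean $\mathbb E_0\psi$ under fair signs is therefore at most $\alpha_l(\xi)$, the null flagging probability of score $l$ given $\xi$. The variational formula for relative entropy gives

$$
\Pr(F_l)\le\mathrm{KL}_l+\log\mathbb E_0e^{\psi}\le\mathrm{KL}_l+2\alpha_l(\xi).\tag{S.1}
$$

**Step 4: averaging over the prior.** Let $\ell=\lceil\log_2n\rceil+1$. For $0\le k<\ell$, let $\mathcal P_k$ partition the indices, in the order of score $l$, into consecutive blocks of size $2^k$, the last one possibly shorter.

An interval of $[0,1]$ is a disjoint union of at most $2\ell$ such blocks and two partial cells. Disjoint intervals use distinct blocks, and their shares of any one cell sum to at most one. Since $\bar p+\bar q\ge1$ on $E_1$, the Cauchy–Schwarz inequality gives

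$$
V_l\,\mathbb 1_{E_1}\le(2\ell+2)\sum_{k<\ell}\sum_{D\in\mathcal P_k}\Big(\frac1n\sum_{i\in D}g_\theta(X_i)\Big)^2 .
$$

The partitions do not depend on $\theta$. Lemma S.2 thus gives $\mathbb E[V_l\mathbb 1_{E_1}]\le C(\rho^2+\Lambda/n)\log^2n$. By Lemma S.3,

$$
\sum_l\mathbb E[\mathrm{KL}_l\mathbb 1_{E_1}]\le C_\delta Lm^2(\rho^2+\Lambda/n)\log^3n\le\delta/10 .
$$

Sum (S.1) over $l$, take expectations, and add the five exceptional probabilities from Steps 1 and 2. Given $E_0$, a subinterval of the window is flagged with probability at most $2\alpha+\delta$. The same bound must hold for some value of $\theta$ and of the two counts. ∎

## S.4 Proof of Proposition 1

Keep the first $k=\min(d,\lfloor\sqrt n\rfloor)$ pairs, so that $\Lambda=2k$. Let $\gamma$ be the standard Gaussian law of $z$, or of $(x,y)$ in the regression case, and let $g_j=d(P_j-Q_j)/d\gamma$.

The function $g_j$ is odd in $z_j$, or in $x_j$, and no other $g_i$ depends on that coordinate. So the $g_j$ are orthogonal in $L^2(\gamma)$. Their squared norms equal $2(e-e^{-1})$ for means and are at most $2\sqrt2$ for regression. Both numbers are less than $5$.

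Apply Bessel's inequality to each coordinate of a feature map. This gives $\sum_j\|P_j\phi-Q_j\phi\|^2\le5$, so $\rho^2\le5/k$. Hence $\rho^2+\Lambda/n\le7/k$, and Corollary 1 applies. ∎

## S.5 Proof of Corollary 2

The lower bound is Corollary 1, applied to the pairs supported on a set of at most $N$ points.

For the upper bound, choose a feature map on the observed points with margin at least $\rho_n(\Delta/2)$ for the pairs in $\mathcal C(\mathcal A,\Delta/2)$ supported there. It exists by compactness. It can be chosen from the trace of $\mathcal A$ on the sample, listed in a fixed Borel order of $\mathcal Z$, so the choice is symmetric.

Two-point laws show that $\rho_n(\Delta/2)\le\Delta$. Let $m\ge C\log^2n/\rho_n(\Delta/2)^2$. By Hoeffding's inequality for one separating set, the two empirical laws in the window form a pair in $\mathcal C(\mathcal A,\Delta/2)$ with probability at least $1-1/n$. Theorem 2(i) then flags the window with probability at least $1-2/n\ge1/2$. The equivalence follows by taking $n=N^2$ in the lower bound.

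For boxes, form $\ell=\lceil\log_2n\rceil+1$ levels of dyadic blocks of the observed values in each coordinate, and take products of blocks. Each point lies in $\ell^d$ products. Let $\phi$ be its indicator vector divided by $\ell^{d/2}$. The trace of a box is a disjoint union of at most $(2\ell)^d$ products. The Cauchy–Schwarz inequality gives $\rho_n(\Delta)\ge\Delta/(\sqrt2\,\ell)^d$. ∎

## S.6 Proof of Theorem 4

### S.6.1 Lower bound

We use finite differences across a random hyperplane, as in discrepancy theory (Alexander, 1990; Chazelle et al., 1995). Put $\eta=4d^{3/2}w$. We may assume $\eta\le1$, since otherwise the bound is trivial.

Let $j=\lfloor d/2\rfloor$ and

$$
p_0=2^{2-j}\sum_{i\text{ even}}\binom ji\mathbb 1_{[i,i+1/2)},\qquad q_0=2^{2-j}\sum_{i\text{ odd}}\binom ji\mathbb 1_{[i,i+1/2)} .
$$

These are probability densities bounded by $2$. On the gap $[k+1/2,k+1]$, their distribution functions differ in absolute value by $2^{1-j}\binom{j-1}k$, which is at least $1/j$ for some $k$. Since $2j\ge d-1$, the Fourier transform of $g_0=p_0-q_0$ satisfies

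$$
|\hat g_0(s)|^2\le4\min(1,|s|^{2j})\le4|s|^{d-1}.
$$

For $(a,\beta)\in[0,1]^{d-1}\times[0,1]$, let $P_{a,\beta}$ and $Q_{a,\beta}$ be the laws of $(X,\,a^\top X+\beta+\eta Y)$. Here $X$ is uniform on $[0,1]^{d-1}$, and $Y$ is independent of $X$ with density $p_0$ or $q_0$, respectively.

These laws live on $\Omega=[0,1]^{d-1}\times[0,2d)$ and have envelope $\Lambda=4d/\eta$. Each gap gives a strip of width at least $\eta/(2\sqrt d)$ that neither law charges. After all coordinates are divided by $2d$, the pairs therefore belong to $\mathcal C_{\rm lin}(w,\Delta)$.

Let $f\in L^2(\Omega)$, extended by zero, and let $\hat f(x,\omega)$ be its Fourier transform in the last coordinate. Extend the integral over $(a,\beta)$ to $\mathbb R^d$, and apply Plancherel's identity first in $\beta$ and then in $a$:

$$
\begin{aligned}
\iint(P_{a,\beta}f-Q_{a,\beta}f)^2\,da\,d\beta
&\le\frac1{2\pi}\iint|\hat g_0(\eta\omega)|^2\Big|\int\hat f(x,\omega)e^{i\omega a^\top x}dx\Big|^2da\,d\omega\\
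&=\frac1{2\pi}\iint|\hat g_0(\eta\omega)|^2\Big(\frac{2\pi}{|\omega|}\Big)^{d-1}|\hat f(x,\omega)|^2\,dx\,d\omega\\
&\le4(2\pi\eta)^{d-1}\|f\|_2^2 .
\end{aligned}
$$

Summing over the coordinates of a feature map gives $\rho^2\le C_dw^{d-1}$ for this subfamily. Also $\Lambda/n\le C_dw^{d-1}$, because $w^d\ge1/n$. Corollary 1 gives the lower bound.

### S.6.2 Upper bound

Random features would give only $w^{-(d-1)}$, so we need a second construction. Its heavy-tailed weights are borrowed from precision sampling (Andoni et al., 2011).

**Lemma S.4.** *Let $\mathcal G$ be a finite family of measurable sets such that each point lies in at most $b$ of them. Suppose that for each $(P,Q)\in\mathcal C$ there are at most $b$ disjoint sets $D\in\mathcal G$ with $\sum_D(P-Q)(D)\ge\Delta$. Then $m^*(\mathcal C)\le Cb\Delta^{-3}\log^2n$.*

*Proof.* We may assume $b\Delta^{-3}\le n/32$, since $m^*\le n$.

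*The score.* Give the sets independent weights $W_D=\min(b,1/U_D)$, with $U_D$ uniform on $(0,1)$. Put $\Gamma=8b\log n$. Call $z$ *overloaded* if $\sum_{D\ni z}W_D>\Gamma$. An observation that is not overloaded selects at most one set, choosing each $D$ that contains it with probability $W_D/\Gamma$. Its score is the index of the selected set. All other observations receive score zero.

*The aggregation.* With $c_i$ as in (1), use

$$
\max_B|B|^{-1/2}\Big|\sum_{i\in\mathcal I}c_i\mathbb 1\{R_{i,\mathcal I}\in B\}\Big|,
$$

where $B$ is a single interval of ranks. Hoeffding's inequality for sampling without replacement and a union bound show that the threshold is at most $C\sqrt{\log n}$.

*The power.* We have $\mathbb EW_D\le1+\log n$ and $\mathbb Ee^{W_D/b}\le e^{2\mathbb EW_D/b}$. So each point is overloaded with probability at most $n^{-3}$. With probability at least $1-1/n$, the overloaded points therefore have $P$-mass at most $n^{-2}$.

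Among the disjoint sets for $(P,Q)$, discard those with $P(D)<\Delta/(4b)$ or $(P-Q)(D)<\Delta P(D)/4$. The remaining sets have total $P$-mass at least $\Delta/2$. Each of them satisfies $W_DP(D)\ge\Delta/8$ with probability $\min\{1,8P(D)/\Delta\}$. So at least one does, except with probability $e^{-4}$.

Fix such a set, and put $\kappa=W_DP(D)/\Gamma\ge\Delta/(8\Gamma)$. Since $n^{-2}\le\Delta P(D)/8$, a $P$-observation selects $D$ with probability between $(1-\Delta/8)\kappa$ and $\kappa$. A $Q$-observation selects it with probability at most $(1-\Delta/4)\kappa$.

Let $N_P,N_Q$ count these selections in the two halves of the window. The observations that select $D$ form one interval of local ranks. The difference $N_P-N_Q$ has mean at least $m\kappa\Delta/8$ and variance at most $2m\kappa$, while $\mathbb E(N_P+N_Q)\le2m\kappa$. If $m\kappa\Delta^2\ge C\log n$, then Chebyshev's and Markov's inequalities show that $(N_P-N_Q)/\sqrt{N_P+N_Q}$ exceeds the threshold with probability at least $0.9$.

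That condition holds for $m\ge Cb\Delta^{-3}\log^2n$. The overall success probability is at least $0.9-e^{-4}-1/n>1/2$. ∎

It remains to construct $\mathcal G$. We follow the quadtree construction of da Fonseca and Mount (2010). Let $s$ be the largest power of $1/2$ with $s^2\le w/(4\sqrt d)$, and fix an $s$-net of the unit sphere with $O_d(s^{1-d})$ elements. Let $\mathcal G$ contain:

- all dyadic subcubes of $[0,1)^d$ with side at least $s$;
- all nonempty slabs $\{z\in K:v^\top(z-z_K)\in I\}$, where $K$ is a dyadic cube of side $s$ with corner $z_K$, $v$ belongs to the net, and $I$ is a dyadic interval with length between $s^2$ and $s$.

Each point lies in $O_d(s^{1-d}\log n)$ of these sets.

Given $(u,t)$, recursively subdivide the cubes that meet the hyperplane $u^\top z=t+w/2$, stopping at side $s$. This leaves $O_d(s^{1-d})$ terminal cubes. Keep those lying entirely above the hyperplane. In each terminal cube $K$ that meets it, keep $\{z\in K:v^\top(z-z_K)\ge t_K\}$. Here $v$ is a net point with $\|v-u\|\le s$, and $t_K$ is a multiple of $s^2$ within $s^2$ of $t+w/2-u^\top z_K$. Each such piece is a disjoint union of $O_d(\log n)$ slabs.

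The approximation error is at most $(\sqrt d+1)s^2\le w/2$. So, within the unit cube, the union $A$ of the kept sets satisfies

$$
\{u^\top z\ge t+w\}\subset A\subset\{u^\top z\ge t\}.
$$

Hence $(P-Q)(A)\ge\Delta$. Lemma S.4 applies with $b=C_dw^{-(d-1)/2}\log n$ and gives the upper bound. ∎
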